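\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\run}{\mathcal{R}}
\newcommand{\alg}{\texttt{QuietComp}}
\renewcommand{\paragraph}[1]{\vspace{.4em}\noindent\textbf{#1}}

\title{\textbf{Self-Stabilizing Comparison of Rare States in Polylogarithmic Time
Takes $\tilde\Theta(n^{3/4})$ State Changes per Unit Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{comparison} problem, $n$ randomly interacting agents must keep track of
which of two rare, immutable states is more numerous. The known fast solutions never
come to rest: long after finding the answer, they still make $\tilde\Omega(n)$ state
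changes per unit of parallel time. We determine how much of this activity is necessary.
For self-stabilizing protocols with polylogarithmic convergence time and randomized
rules that may depend on $n$, and for inputs with at most $\sqrt n$ copies of each rare
state, the worst-case answer is $\tilde\Theta(n^{3/4})$.

The lower bound holds for any number of states. It follows from a general theorem: a
population that makes far fewer than $n^{3/4}$ state changes cannot react quickly to the
loss of a few agents. The matching protocol uses polylogarithmically many states. From
any configuration, with high probability, it makes all non-input agents correct and keeps
them correct for polynomial time. We prove the same tight bound for detection of up to
$\sqrt n$ sources, for every non-constant predicate of a bounded number of sources, and
for loosely-stabilizing leader election.
\end{abstract}

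\section{Introduction}

A population protocol~\cite{AADFP06} is run by $n$ anonymous agents that meet in random
pairs and update their states. When the agents are molecules in a well-mixed solution,
there are two kinds of meetings. One that changes no state is a mere collision, and is
free. One that changes a state is a reaction, and an irreversible reaction uses fuel.
We call the number of state-changing interactions the \emph{work} of an execution, and
the work per unit of parallel time its \emph{power}.

\paragraph{The Comparison Problem.}
Alistarh, T\"opfer and Uzna\'nski~\cite{ATU21} introduced the following monitoring task.
A few agents, the \emph{sources}, are fixed in states $X_0$ and $Y_0$, and one count
exceeds the other by a constant factor. The remaining agents must report which count is
larger. They must do so from any starting configuration, so that the output follows the
input when the input changes. The task generalizes
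\emph{detection}~\cite{ADKSU17,DK18}, which asks whether any source is present. The
\texttt{PopComp} dynamics of~\cite{ATU21} solves it in $\bigo(\log n)$ time when the
counts are at least logarithmic.

\paragraph{Problem Motivation.}
A monitor spends most of its life waiting for a change, so its total cost is dominated
by its power after convergence. In \texttt{PopComp}, a constant fraction of all
interactions are reactions, forever. To our knowledge, every earlier polylogarithmic-time
self-stabilizing protocol for comparison, for detection with a source present, or for
leader election likewise has power $\tilde\Omega(n)$.

One might expect this to be necessary. An agent that suspects the sources are gone can
be reassured only by meeting an agent with recent news of them. For that to happen
quickly, nearly $n$ agents must carry recent news. One might instead expect the birthday
bound $\sqrt n$, at which two signals begin to meet at all. Both guesses are wrong.

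\paragraph{Contribution.}
We show that the optimal power is $n^{3/4}$, up to polylogarithmic factors.
\begin{itemize}
\item Let $\ln n\le T\le n^{1/4}$. Any self-stabilizing comparison protocol with
convergence time $T$ has, on an input with $\bigo(1)$ sources, expected power
$\Omega(n^{3/4}/(T^{9/4}\log n))$ in every window of length $T$ after convergence
(Theorem~\ref{th:lower}). Nothing is assumed about the number of states or the form of
the dynamics.
\item A protocol that we call \alg{} solves comparison for all counts up to $\sqrt n$
with polylogarithmic time and states, and with power at most $n^{3/4}$ after convergence
(Theorem~\ref{th:upper}). Its transition probabilities depend on $n$.
\end{itemize}

\paragraph{Analysis.}
Here is where the exponent comes from, ignoring logarithms. Suppose $W$ agents are
active. A given agent meets one of them with probability $W/n$, so one signal can
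suppress only a fraction $W/n$ of another. To turn so small a change into a decision, the
protocol needs a nonlinear operation. The only one available is a meeting of two active
agents. There are $W^2/n$ such meetings, and their number has relative noise $\sqrt n/W$.
The signal exceeds the noise when
\[
W/n\ \ge\ \sqrt n/W,\qquad\text{that is,}\qquad W\ge n^{3/4}.
\]

\alg{} reaches this limit by repeatedly squaring a weakly inhibited concentration. This
gives a NOR gate that occupies only $\tilde\bigo(n^{3/4})$ agents.

The lower bound must also handle agents that remember their whole history. Its main step
shows that in an execution with little work, every reaction has a small causal past.
Suppressing a fraction $\delta\ll\sqrt n/W$ of the meetings between active agents is
statistically invisible. Yet it destroys every causal past that contains many more than
$1/\delta$ such meetings, so such pasts do not occur. For $W\ll n^{3/4}$, a small causal
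past is unlikely to be disturbed by the sources or by anything they cause. Hence an alarm
that is raised when the sources are absent is also raised when they are present.

\paragraph{Extensions.}
In Section~\ref{sec:ext} we obtain the tight bound $\tilde\Theta(n^{3/4})$ for detection
of up to $\sqrt n$ sources, for every non-constant predicate of a bounded number of
sources, and for loosely-stabilizing leader election, all in polylogarithmic time. The
lower bound also applies to one-shot majority on three input agents, where there is no
self-stabilization and the inputs may be consumed.

\paragraph{Related Work.}
Work on comparison has concentrated on time, states and input margin. Amir, Aspnes and
Lazarsfeld~\cite{AAL20} treat linearly many catalytic inputs. Berenbrink et
al.~\cite{BBHK22} solve the closely related adaptive majority problem with
$\bigo(\log n)$ states, and G\k{a}sieniec, Grodzicki and Stachowiak~\cite{GGS26} reduce
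this to $\Theta(\log\log n)$. Both use clocks in which all agents keep ticking.
Loosely-stabilizing leader election was introduced in~\cite{SNY12}, and fast protocols
appear in~\cite{SEIM21,GGS26}.

Two earlier results are closest to our lower bound. Burman et al.~\cite{BCC21} observe
that self-stabilizing leader election with \emph{zero} eventual power takes $\Omega(n)$
time. Dudek and Kosowski~\cite{DK18} prove that fast constant-state detection forces some
state count to fluctuate by a polynomial factor. From the first we take the device of
copying an agent's state, and from the second the plan of coupling executions with and
without sources. Neither determines the power. Communication after stabilization has also
been studied in message passing~\cite{DEKMT20}, where nodes choose whom to contact.

Several other ingredients have precedents. Our causal pasts resemble the witness trees
of~\cite{MT10} and the influence clouds behind the $\sqrt n$ message bound
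of~\cite{KPPRT15}. The square-root limit on sensitivity is analogous to the inequality of
O'Donnell and Servedio~\cite{OS07}. Repeated squaring appears in probability
amplification~\cite{Val84} and junta election~\cite{GS18}. Our amplifiers and their
level-by-level analysis follow~\cite{ATU21}, and our broadcast uses the countdown
epidemic of~\cite{ADKSU17,BCC21}.

\section{System Model and Problem Statement}

\paragraph{Population Protocols.}
A protocol has a finite state set and a randomized transition function on ordered pairs
of states. Both may depend on $n$, which is always assumed large. A \emph{configuration}
assigns a state to each agent. We use the continuous-time form of the uniform scheduler:
each ordered pair (initiator, responder) interacts at the times of an independent Poisson
process of rate $1/(n-1)$. A unit of time then contains $n$ interactions on average. Each
interaction carries an independent random seed that resolves the transition.

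\paragraph{Work and Power.}
An \emph{event} is an interaction that changes the state of at least one participant.
The \emph{work} in a time interval is its number of events, and the \emph{power} is the
work divided by the length of the interval.

\paragraph{The Tasks.}
In a \emph{source task}, some agents are in source states, which the protocol can neither
create nor change. Their counts form the input. The other agents are \emph{workers}, and
each worker state has a binary output. A configuration is \emph{correct} if at least two
thirds of the workers output the answer for its input. Write $x=|X_0|$ and $y=|Y_0|$.
In \emph{comparison} with ratio $C>1$, the answer is $X$ if $x\ge\max(1,Cy)$ and $Y$ if
$y\ge\max(1,Cx)$; other inputs are not legal. In \emph{detection}, the answer is whether
$x\ge1$. In \emph{leader election} there are no sources, and an execution is correct
throughout an interval if the same agent is the only leader during all of it.

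\paragraph{Self-Stabilization.}
A protocol \emph{solves a task in time $T$} if, from every configuration with a legal
input, it is correct throughout $[T,2T]$ with probability at least $0.9$. By the Markov
property, the same then holds for $[t,t+T]$ for every $t\ge T$. This probabilistic, or
loose, sense of self-stabilization is all that our lower bounds assume.

Our protocols give more. Fix any constant $\beta\ge1$. In their analysis, statements
about all times refer to times up to $n^\beta$. ``With high probability'' (w.h.p.) means
with failure probability $n^{-\beta'}$, where the constant $\beta'$ can be made as large
as we wish by adjusting other constants.

\paragraph{Chains.}
A \emph{chain} is a sequence of interactions, increasing in time, in which consecutive
interactions share an agent. We use the following standard bound throughout.

\begin{lemma}\label{lem:chain}
An interval of length $s$ contains a chain of $30s$ or more interactions with probability
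at most $ne^{-30s}$.
\end{lemma}
\begin{proof}
Interactions occur at rate $n$, and those involving one of two given agents occur at rate
at most $4$. For $\ell=\lceil30s\rceil$, the expected number of chains of length $\ell$
is thus at most $n4^{\ell-1}s^\ell/\ell!\le n(4es/\ell)^\ell\le ne^{-\ell}$.
\end{proof}

\section{The \alg{} Algorithm}

\subsection{The Baseline Algorithm}

The algorithm has two parts. A \emph{circuit}, which occupies few agents, computes the
answer continuously. A \emph{latch} stores the answer in all workers, and becomes idle
once they agree with the circuit. The parameters are
\[
L=\lceil\log_2n\rceil,\quad \tau=L^{16},\quad A=n^{3/4},\quad B=4AL^{12},\quad
M=\frac{2(n-1)}{\tau},\quad \epsilon=\frac AM=\Theta(\tau n^{-1/4}).
\]

\paragraph{Wires.}
The circuit has $k=\bigo(L^3)$ \emph{wires}, numbered $1,\dots,k$ in the order in which
we build them. Each worker is on one wire or is neutral, which counts as index $\infty$.
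Let $Z_j$ be the number of agents on wire $j$. Only the responder changes state. A
responder on a wire becomes neutral with probability $1/\tau$. In addition, each wire $j$
has one of three types, with the following rules.
\begin{itemize}
\item \emph{Linear}, with gain $\alpha\le L^6$, fed by a wire $i<j$ or by a source state.
If the initiator is on wire $i$ (or in that source state), a responder of index greater
than $j$ moves to $j$ with probability $\alpha/\tau$.
\item \emph{Product}, fed by a pair $(i,i')$ with $i\le i'<j$. If the initiator is on
$i$, a responder on $i'$ moves to $j$ with probability $1/2$.
\item \emph{Reference}, with value $z_j\le A$ and a set $I$ of earlier wires, its
\emph{inhibitors}. A responder of index greater than $j$ moves to $j$ with probability
$z_j/(n\tau)$. If the initiator is on a wire of $I$, a responder on $j$ becomes neutral
with probability $1/2$.
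\end{itemize}
The rules that apply to a pair of agents are treated as mutually exclusive outcomes.
In our circuits at most one of them has probability $1/2$, and the others sum to at most
$(k+1)L^6/\tau=o(1)$, so this is well defined.

\paragraph{Gates.}
An \emph{amplifier} of gain $\Gamma\in[1,n]$ is a sequence of $L$ linear wires, each of
gain $\Gamma^{1/L}\le2$. A \emph{squarer} with input $i$ is a product wire fed by
$(i,i)$, followed by an amplifier of gain $1/\epsilon$. It is meant to map a count $Au$
to $Au^2$. A \emph{NOR gate} is a reference wire of value $A$, inhibited by the inputs of
the gate, followed by
\[
J=\lfloor\log_2(1/(\epsilon L))\rfloor
\]
squarers. It has $\bigo(L^2)$ wires. The output of a gate is its last wire.

\paragraph{The Comparator.}
The state $X_0$ feeds a linear wire of gain $L^6$, followed by an amplifier of gain
$n^{1/4}/L^6$ with output $X^*$. Define $Y^*$ in the same way.

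Let $q$ be the least integer for which $r:=L^{3/2^q}\le C^{1/5}$. Then $r>C^{1/10}$ and
$2^q=\bigo(\log L)$. Let $\theta_i=\sqrt n/r^i$. There is one \emph{stage} for each
$i=0,1,\dots$, up to the first $i$ with $\theta_i\le1/(2r)$, so there are $\bigo(L)$
stages. Stage $i$ tests both counts against $\theta_i$, unless an earlier stage switches
it off. It consists of:
\begin{enumerate}
\item a NOR gate with output $E_i$, whose inputs are all $F^X_{i'}$ and $F^Y_{i'}$ with
$i'\le i-3$;
\item a product wire fed by $(X^*,E_i)$, then an amplifier of gain
$M/(n^{1/4}\theta_i)$, then $q$ squarers, with final output $F^X_i$;
\item the same construction for $Y^*$, with final output $F^Y_i$.
\end{enumerate}
Finally, the wires $F_i^X$ of all stages enter one NOR gate. It is followed by an
amplifier of gain $L^3$ and a second NOR gate, with output $O_X$. Define $O_Y$ in the
same way.

\paragraph{The Latch.}
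Each worker also has an \emph{opinion} in $\{X,Y,\bot\}$ and a \emph{heat} in
$\{0,\dots,R\}$. Here $R=31KL$ for a large integer constant $K$, and opinion $\bot$
occurs only with heat $0$. A worker is \emph{hot} if its heat is positive, and
\emph{cold} otherwise. It outputs $X$ exactly when its opinion is $X$. When a worker $u$
initiates an interaction with a worker $v$, the first applicable rule below is executed,
alongside the circuit rules.
\begin{enumerate}
\item (\emph{Ignition.}) If $u$ is on $O_X$ and $v$ does not have opinion $X$, then $v$
takes opinion $X$ and heat $R$. The rule for $O_Y$ is symmetric.
\item If the larger of the two heats is $h>0$, then $v$ takes heat $h-1$ and the opinion
of the hotter agent, keeping its own in a tie.
\item If the opinions differ, then $v$ takes opinion $\bot$.
\end{enumerate}

\paragraph{Guarantees.}
Our first main result describes this algorithm.

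\begin{theorem}\label{th:upper}
Fix $C>1$ and $\beta\ge1$. \alg{} has $\bigo(\log^4n)$ states. Start it in any
configuration whose input is legal and has $x,y\le\sqrt n$. With probability at least
$1-n^{-\beta}$, the following hold from time $\bigo(\log^{20}n)$ until time $n^\beta$:
every worker outputs the correct answer, and every unit interval contains at most
$n^{3/4}$ events.
\end{theorem}

\subsection{Optimality and Discussion}

Call a legal input \emph{fragile} if it has at most $n/2$ sources, and replacing some set
of at most $n^{1/4}$ sources by workers gives a legal input with the opposite answer.
Our second main result applies to every source task.

\begin{theorem}\label{th:lower}
Let $\ln n\le T\le n^{1/4}$ and
\begin{equation}\label{eq:W}
W=\left\lfloor\frac{n^{3/4}}{T^{5/4}\ln n}\right\rfloor .
\end{equation}
Suppose a protocol, with any number of states, solves a source task in time $T$. Start it
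in any configuration with a fragile input. Then for every $t\ge T$, the work in $[t,t+T]$
exceeds $W$ with probability at least $1/3$.
\end{theorem}

For comparison, every legal input with $1\le x,y\le n^{1/4}$ is fragile. Fragile inputs
also exist under the promise of~\cite{ATU21} that both counts are $\Omega(\log n)$: pass
from $(\lceil Cy\rceil,y)$ to $(\lfloor y/C\rfloor,y)$. So for polylogarithmic $T$ the
two theorems match up to polylogarithmic factors.

We have not optimized the logarithmic exponents, and the construction is meaningful only
for very large $n$. Unlike \texttt{PopComp}, it is not designed to tolerate leaks
(spurious reactions).

\section{Analysis of the Baseline Algorithm}

\subsection{Concentration on One Wire}

We compare each wire with an infinite-server queue. The routine proof of the next lemma
is in Appendix~\ref{app:queue}.

\begin{lemma}\label{lem:queue}
Let $Z(t)\in\{0,\dots,n\}$ be an adapted process that increases by one at rate $b(t)$ and
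decreases by one at rate $d(t)$. Let $0\le z\le n$ and $1/\tau\le\mu\le n$. If the
hypothesis of (a) or (b) holds w.h.p.\ from time $t_0$ on, then its conclusion holds
w.h.p.\ from time $t_0+\bigo(\tau L)$ on.
\begin{enumerate}[label=(\alph*)]
\item If $b\le\mu z$ and $d\ge\mu Z$, then $Z\le z+\bigo(\sqrt{zL}+L)$, and $Z=0$ in case
$z=0$.
\item If $b\ge\mu z$ and $d\le\mu Z$, then $Z\ge z-\bigo(\sqrt{zL}+L)$.
\end{enumerate}
\end{lemma}

We treat the wires in increasing order, and allow $\bigo(\tau L)$ time for each. A bound
holds \emph{eventually} if w.h.p.\ it holds at all times after the waiting time
accumulated so far. The total waiting time is $T_0=\bigo(k\tau L)=\bigo(L^{20})$.

As part of the induction, we assume that all earlier wires eventually hold at most $B$
agents, and that $X^*$ and $Y^*$ hold at most $2A$ each. These assumptions are verified
in Lemma~\ref{lem:comparator}.

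Define the \emph{nominal value} of a linear, product or reference wire $j$ as
\[
\alpha Z_i,\qquad Z_iZ_{i'}/M,\qquad z_j/(1+Z_I/M),
\]
respectively. Here $Z_I=\sum_{i\in I}Z_i$, and for a wire fed by a source state, $Z_i$ is
the count of that state. We read off the rates from the rules, multiplied by $\tau$.

The arrival rate is at most $\alpha Z_i$, $Z_iZ_{i'}/M$ or $z_j$, respectively. For a
linear or reference wire, it falls short of this only because some responders are sources
or have index at most $j$. The relative shortfall is
$\bigo(kB/n)=\bigo(\epsilon/L)$. For a product wire the rate is exact, except for a
factor $1-1/Z_i$ when $i=i'$.

The departure rate per agent is $1+Z_I/M$, where $Z_I=0$ if there are no inhibitors, plus
two nonnegative terms. The first comes from moves to earlier linear or reference wires,
and is $\bigo(kB/n)=\bigo(\epsilon/L)$. The second is the sum of $Z_i/M$ over product
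wires fed by a pair $(i,j)$. Let $\kappa_j$ be an eventual upper bound on this sum. The
sum is $Z_j/M$ for the input of a squarer, at most $4\epsilon$ for a wire $E_i$, and zero
otherwise.

All these rates involve only wires up to $j$. Lemma~\ref{lem:queue} therefore gives the
following for $L\le z\le n$.
\begin{enumerate}[label=(W\arabic*)]
\item If the nominal value is eventually at most $z$, then eventually
$Z_j\le z\,(1+\bigo(\sqrt{L/z}))$.
\item If the nominal value is eventually at least $z$, and $Z_j\le B$, then eventually
\[
Z_j\ge z\,\bigl(1-\bigo(\sqrt{L/z}+\epsilon/L+\kappa_j)\bigr).
\]
\item A wire that eventually has no arrivals is eventually empty.
\end{enumerate}

\subsection{The NOR Gate}

\begin{lemma}\label{lem:square}
There is a constant $K_1$ with the following property. Suppose the input of a squarer is
eventually at most $Au$, where $u\ge n^{-1/8}$ and $2Au^2\le B$. Then eventually:
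\begin{enumerate}[label=(\alph*)]
\item each wire of the squarer holds at most $2Au^2$ agents;
\item if $u\ge L^{-3}$, each of them holds at most $Au^2e^{K_1\epsilon}$ agents;
\item if the input is also at least $Aw$ with $w\ge1/2$, the output is at least
$Aw^2e^{-K_1\epsilon(1+u^2)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply (W1) to the product wire with $z=\epsilon Au^2=\Theta(\sqrt n\,\tau u^2)$, and then
to the $L$ wires of the amplifier, along which $z$ only grows. In (a) we have
$z\ge n^{1/4}$, so the $L+1$ relative errors sum to $o(1)$. In (b) we have $z\ge\sqrt n$,
so each error is $\bigo(\sqrt L\,n^{-1/4})=\bigo(\epsilon/L)$.

Part (c) follows in the same way from (W2). Only the output wire can have $\kappa_j>0$,
and for it $\kappa_j\le\max(2u^2,4)\,\epsilon$ by (a).
\end{proof}

\begin{lemma}\label{lem:nor}
Each wire of a NOR gate eventually holds at most $A(1+\bigo(1/L))$ agents. Moreover:
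\begin{enumerate}[label=(\alph*)]
\item if its inputs eventually total at most $A$, its output is eventually at least
$A(1-\bigo(1/L))$;
\item if its inputs eventually total at least $AL^3/2$, its output is eventually empty.
\end{enumerate}
\end{lemma}
\begin{proof}
By (W1), the reference wire holds at most $Ae^{\bigo(\epsilon)}$ agents. By
Lemma~\ref{lem:square}(b), a squarer turns an upper bound $Ae^\lambda$ into
$Ae^{2\lambda+K_1\epsilon}$. After at most $J$ squarers the exponent is
$\bigo(2^J\epsilon)=\bigo(1/L)$. This proves the first claim.

In case (a) we have $Z_I/M\le\epsilon$, so by (W2) the reference wire holds at least
$Ae^{-\bigo(\epsilon)}$ agents. The same recursion, with Lemma~\ref{lem:square}(c),
proves (a).

For (b), we first drive the count down to $An^{-1/8}$. Let $Au_j$ denote an upper bound
on the count after $j$ squarers. Since $Z_I/M\ge\epsilon L^3/2$, (W1) lets us take
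$u_0=e^{-\epsilon L^3/3}$. While $u_j\ge1/4$, we may take
$u_{j+1}=u_j^2e^{K_1\epsilon}$, which gives
\[
u_j\le(u_0e^{K_1\epsilon})^{2^j}\le\exp(-2^j\epsilon L^3/4).
\]
As $2^J\ge1/(2\epsilon L)$, the bound $1/4$ is valid by $j=J-2\log_2L+\bigo(1)$. From
there we use Lemma~\ref{lem:square}(a) and take $u_{j+1}=\max(2u_j^2,n^{-1/8})$. The
quantity $2u_j$ starts at $1/2$ and is squared at each step, so the bound $n^{-1/8}$ is
reached after $\lceil\log_2L\rceil$ more squarers. Thus the last $h=\log_2L-\bigo(1)$
squarers all have input at most $An^{-1/8}$.

We finish with expectations. Let $\sigma$ be the first time, after these $h$ bounds take
effect, at which one of them fails. Put $m_j(t)=\E[Z_j(t)\mathbf 1_{t<\sigma}]$. For a
wire $j$ in these squarers, fed by wire $i$,
\[
\tau\, m_j'(t)\le g_j\,m_i(t)-m_j(t),
\]
where $g_j=\epsilon n^{-1/8}$ for a product wire, and $g_j$ is the gain for a linear
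wire. So if $m_i\le m$ from some time on, then $m_j\le g_jm+ne^{-K_2L}$ after a further
time $K_2\tau L$. Here $K_2$ is a large constant of our choice. A whole squarer therefore
turns a bound $m$ into $n^{-1/8}m+(L+1)n^2e^{-K_2L}$.

We start from $m=n$, and $h\to\infty$. Hence the input of the last squarer has
$m_i\le n^{-K_2/2}$ after the waiting time. The expected number of later arrivals on its
product wire, before time $\min(\sigma,n^\beta)$, is at most $n^{\beta-K_2/2}$. Since
$\sigma>n^\beta$ w.h.p., there are w.h.p.\ no such arrivals. By (W3), the wires of the
last squarer empty one after another.
\end{proof}

\subsection{The Comparison Process}

For later use we also allow \emph{virtual} inputs. To fix $x$ at a positive real
constant, replace the first wire of the $X$ side by an uninhibited reference wire of
value $xL^6$, and likewise for $y$. This leaves the nominal value of that wire unchanged.

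\begin{lemma}\label{lem:comparator}
Let $\max(1/2,Cy)\le x\le\sqrt n$. From any configuration, w.h.p.\ the following hold
from time $T_0$ on. The wire $O_X$ holds $(1\pm o(1))A$ agents, the wire $O_Y$ is empty,
and every wire holds at most $B$ agents. The circuit does at most $A$ work in every unit
interval.
\end{lemma}
\begin{proof}
Apply (W1) and (W2) to the $L+1$ wires leading to $X^*$. Here $z=\Omega(L^6)$, so each
wire adds a relative error $\bigo(L^{-5/2})$. Hence $X^*$ holds
$n^{1/4}x(1\pm\bigo(1/L))$ agents. Likewise, $Y^*$ holds at most
$n^{1/4}(x/C)(1+\bigo(1/L))$. Both counts are at most $2A$.

Let $i^*$ be the first stage with $x/\theta_i\ge r$. It exists because $x\ge1/2$, and
$i^*\ge1$ because $x\le\theta_0$. Thus $x/\theta_{i^*}<r^2$, and since $r^5\le C$,
\begin{equation}\label{eq:stages}
\frac x{\theta_i}<\frac1r\quad(i\le i^*-3),\qquad\qquad
\frac x{\theta_i}<r^4\ \text{ and }\ \frac{x/C}{\theta_i}<\frac1r\quad(i\le i^*+2).
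\end{equation}

\emph{Upper bounds for $i\le i^*+2$.} By Lemma~\ref{lem:nor}, $E_i$ holds at most
$A(1+\bigo(1/L))$ agents. So (W1) applies to the product wire fed by $(X^*,E_i)$ with
$z=(nx/M)(1+\bigo(1/L))=\Omega(\tau)$. The amplifier after it then outputs at most
$Au(1+\bigo(1/L))$, where $u=\max(x/\theta_i,1/r)$. Recall that $r^{2^q}=L^3$ and
$2^q=o(L)$. By Lemma~\ref{lem:square}(b), $F^X_i$ holds at most $(1+o(1))Au^{2^q}$
agents. The same argument applies to $Y$, with $x/C$ in place of $x$.

By~\eqref{eq:stages}, all wires of these stages hold at most $(1+o(1))AL^{12}\le B/2$
agents. Moreover, each $F^Y_i$ with $i\le i^*+2$, and each $F^X_i$ with $i\le i^*-3$,
holds at most $2AL^{-3}$.

\emph{Stage $i^*$.} The inputs of its NOR gate total $\bigo(L)\cdot2AL^{-3}\le A$. So
$E_{i^*}$ holds at least $A(1-\bigo(1/L))$ agents. By (W2), the amplifier on the $X$ side
outputs at least $Ar(1-\bigo(1/L))$. By Lemma~\ref{lem:square}(c), $F^X_{i^*}$ holds at
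least $(1-o(1))AL^3$ agents.

\emph{Stages $i\ge i^*+3$.} Their NOR gates have $F^X_{i^*}$ as an input, so $E_i$ is
empty. By (W3), so are all later wires of the stage.

\emph{Outputs.} The wires $F^X_i$ total at least $AL^3/2$. So the NOR gate they enter has
empty output, and $O_X$ holds $(1\pm o(1))A$ agents. The wires $F^Y_i$ total at most $A$.
So the NOR gate they enter outputs $(1\pm o(1))A$, this is amplified to
$(1\pm o(1))AL^3$, and $O_Y$ is empty.

\emph{Work.} Every event of the circuit is an arrival on a wire or a departure from one.
When all counts are at most $B$, these occur at total rate $\bigo(kB/\tau)=\bigo(A/L)$.
A Poisson tail bound completes the proof.
\end{proof}

\subsection{Broadcasting the Answer}

\begin{lemma}\label{lem:heat}
For a sufficiently large constant $K$, the following hold w.h.p.
\begin{enumerate}[label=(\alph*)]
\item Without ignitions, the maximum heat falls by $g$, or to zero, within time
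$\bigo(g+L)$. The same holds for the maximum heat of opinion $Y$ if there are no
ignitions with opinion $Y$.
\item At time $KL$ after an ignition, every worker has heat greater than $R-30KL$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Give a hot worker of heat $h$ weight $4^h$, and a cold one weight $0$. If the
initiator and responder have weights $w$ and $w'$, the responder's new weight is at most
$(w+w')/4$. Summing over ordered pairs of workers shows that the total weight $\Phi$ has
drift at most $-\Phi/3$. Hence $\E\,\Phi(t)\le e^{-t/3}\Phi(0)$, and Markov's inequality
gives the claim. For the second statement, give weight only to workers with opinion $Y$.

(b) A one-way epidemic started at the ignited agent reaches all workers within time $KL$
w.h.p.~\cite[Lemma~2]{AAE08}. Follow the path of infection to a given worker. Include the
interactions of each carrier until it passes the infection on, and those of the last
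worker until the end of the interval. These interactions form a chain, and each lowers
the carried heat by at most one. Now apply Lemma~\ref{lem:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
There are $\bigo(kR)=\bigo(L^4)$ states. By symmetry, assume the answer is $X$. From time
$T_0$ on, Lemma~\ref{lem:comparator} rules out ignitions with opinion $Y$. So from some
time $t_1=T_0+\bigo(L)$ on, every hot worker has opinion $X$.

We claim that all workers have opinion $X$ by time $t_1+\bigo(L)$. If an ignition occurs
after $t_1$, then at time $KL$ after it all workers are hot, and so have opinion $X$.
Suppose instead that no ignition occurs for a sufficiently large multiple of $L$ time.
Then all workers become cold within time $\bigo(L)$. If they all have opinion $X$, we are
done. If not, either they all have opinion $Y$, or an opinion $\bot$ exists within time
$\bigo(L)$, because workers with different opinions meet at rate $\Omega(1)$. In the
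latter case $\bot$ spreads to all workers in time $\bigo(L)$. In both cases no worker has
opinion $X$. Ignitions then occur at rate $\Omega(A)$, so one occurs within a unit of
time w.h.p. This proves the claim.

Once all workers have opinion $X$, no opinion changes and no ignition occurs. After a
further time $\bigo(L)$ all workers are cold, and the latch does no more work. The work
of the circuit is bounded by Lemma~\ref{lem:comparator}.
\end{proof}

\section{The Lower Bound}

In this section the protocol is arbitrary, $\ln n\le T\le n^{1/4}$, and $W$ is given
by~\eqref{eq:W}. All executions last for time $T$. The $o(1)$ terms depend only on $n$.
For a configuration $c$, let $\eta(c)$ be the probability that the execution from $c$ has
more than $W$ events.

\begin{theorem}[Replacement Theorem]\label{th:replace}
Let $c$ be a configuration and $\Sigma$ a set of states. Let $S$ and $U$ be disjoint sets
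of agents with $|S|\le n^{1/4}$ and $|U|\ge n/2$. For $v\in U$, let $c_v$ be obtained
from $c$ by giving every agent of $S$ the state $c(v)$. For some $v\in U$, the executions
from $c$ and $c_v$ can be coupled so that, with probability at least $1-2\eta(c)-o(1)$,
both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item The execution from $c_v$ has fewer than $2W$ events.
\item If some agent moves from outside $\Sigma$ into $\Sigma$ in the execution from
$c_v$, then some agent does so in the execution from $c$.
\end{enumerate}
\end{theorem}

\subsection{Causal Pasts}

Set
\[
\delta=\frac{T^{3/4}\sqrt{\ln n}}{n^{1/4}},\qquad
d=\left\lceil\frac{\ln n}{\delta}\right\rceil,\qquad
a=2d\lceil30T\rceil,\qquad
\rho=\frac{14aWT}{n-1},\qquad
\bar\nu=\frac{4W^2T}{n-1}.
\]
Substituting~\eqref{eq:W} gives $|S|\le W$ and
\begin{equation}\label{eq:small}
\delta=o(1),\qquad \delta^2\bar\nu=\bigo(1/\ln n),\qquad
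W(1-\delta)^d\le W/n,\qquad \rho=\bigo(1/\sqrt{\ln n}).
\end{equation}

\emph{Mark} each interaction independently with probability $\delta$. In any execution,
call an agent \emph{touched} once it has taken part in an event, even if its own state
did not change. We use the same interactions, seeds and marks to drive three executions
from $c$:
\begin{itemize}
\item $\run$ is the ordinary execution;
\item $\run^-$ ignores all interactions that involve an agent of $S$;
\item $\run^\delta$ ignores all marked interactions between two agents that are already
touched in $\run^\delta$.
\end{itemize}
An ignored interaction is not an event. Call $\run$ \emph{quiet} if it has at most $W$
events. This has probability $1-\eta$, where $\eta=\eta(c)$.

In each execution, the \emph{parents} of an event are the most recent earlier events of
its two participants, where these exist. The \emph{past} of an event consists of the
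event and all its ancestors. An event is a \emph{merge} if both participants were already
touched. The \emph{degree} of an event is the number of merges in its past. An event is
\emph{small} if its past involves at most $a$ agents.

\begin{lemma}\label{lem:degree}
In each of the three executions, the first event of degree at least $d$, if there is one,
has degree less than $2d$. With probability $1-o(1)$, all events of degree less than $2d$
are small.
\end{lemma}
\begin{proof}
The degree of an event is at most one plus the sum of the degrees of its parents. This
gives the first claim.

For the second, take a spanning tree of the past, rooted at the event, with edges leading
from events to parents. Only a merge can have two parents, so the tree has at most $2d$
leaves. The past is thus a union of at most $2d$ chains. By Lemma~\ref{lem:chain}, with
probability $1-o(1)$ every chain involves at most $\lceil30T\rceil$ agents.
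\end{proof}

An event of $\run^-$ or $\run^\delta$ is \emph{reproduced} if every event in its past is
also an event of $\run$, with the same parents and the same state changes.

\begin{lemma}\label{lem:transfer}
Let $\run'$ be $\run^-$ or $\run^\delta$, and let $H'$ be its list of events, with their
times, participants, seeds and marks. Let $e$ be a small event among the first $2W$,
chosen as a function of $H'$. Then
\[
\Pr[\,\run\text{ is quiet and $e$ is not reproduced}\mid H'\,]\le\rho .
\]
\end{lemma}
\begin{proof}
The list $H'$ determines the states and the touched agents of $\run'$ at all times. So it
also determines the region of possible interactions that would be events of $\run'$.
Conditioning on $H'$ specifies the Poisson process inside this region and says nothing
about the rest. Hence, given $H'$, the interactions not in $H'$ form a Poisson process of
rate at most $1/(n-1)$ per ordered pair.

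Let $V$ be the set of agents in the past of $e$. Let $D(t)$ consist of $S$ and the agents
touched before time $t$ in $\run$ or in $\run'$. If $\run$ is quiet, then
$|D(t)|\le W+2W+4W=7W$ up to the time of $e$. Call an interaction at time $t$
\emph{harmful} if it is not in $H'$, it joins an agent of $V$ to an agent of $D(t)$, and
$|D(t)|\le7W$. The set $D(t)$ is determined by $H'$ and the other interactions before
$t$. So, given $H'$, the expected number of harmful interactions is at most
$T\cdot2a\cdot7W/(n-1)=\rho$.

Suppose that $\run$ is quiet and no interaction is harmful. For $u\in V$, let $t_u$ be
the time of the last event of $u$ in the past of $e$. All events of $u$ in $\run'$ up to
time $t_u$ belong to that past. We show by induction over the interactions that, up to
time $t_u$, each $u\in V$ has the same states and takes part in the same events in $\run$
and $\run'$. Consider an interaction of $u$ with an agent $w$ at a time $t\le t_u$.
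\begin{itemize}
\item Suppose it is an event of $\run'$. Then it lies in the past of $e$, so $w\in V$ and
$t\le t_w$. Both agents have the same states in the two executions, and $\run$ performs
the same transition.
\item Suppose it is not. Since it is not harmful, $w\notin D(t)$. So $w\notin S$, and $w$
is untouched and in its initial state in both executions. If $\run'=\run^-$, then also
$u\notin S$, because $u$ takes part in an event. Therefore $\run'$ did not ignore the
interaction. The transition must leave these two states unchanged, and it does so in
$\run$ too.
\end{itemize}
This completes the induction, and shows that $e$ is reproduced.
\end{proof}

\subsection{Quiet Executions Have Small Pasts}

The next lemma is the step that raises the bound to $n^{3/4}$.

\begin{lemma}\label{lem:past}
The probability that $\run$ is quiet and has an event of degree at least $d$ is at most
$\eta+o(1)$.
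\end{lemma}
\begin{proof}
Let $H$ and $H^\delta$ be the event lists of $\run$ and $\run^\delta$, with the marks
erased. Let $G$ be the set of lists with at most $W$ events, one of which has degree at
least $d$. We must bound $\Pr[H\in G]$.

\emph{Suppression is hard to see.} Given the same history, the two lists grow at the same
rates, except that in $H^\delta$ the rate of every merge is multiplied by $1-\delta$.
Stop each list at time $T$ or at its $(W+1)$st event, whichever comes first. Membership
in $G$ is decided by then. Let $N$ be the number of merges in the stopped list, and let
$\nu$ be the integral of their unsuppressed total rate. The likelihood ratio of the
stopped $H^\delta$ with respect to the stopped $H$ is
\[
\Lambda=(1-\delta)^Ne^{\delta\nu}.
\]
At most $2W$ agents are touched before we stop, so $\nu\le\bar\nu$. Under the law of $H$,
$N-\nu$ is the final value of a compensated counting process. Hence
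$\E N=\E(N-\nu)^2=\E\nu\le\bar\nu$. Since $\delta\le1/2$, we have
$1-\Lambda\le-\ln\Lambda\le\delta|N-\nu|+\delta^2N$. By~\eqref{eq:small},
\[
\Pr[H\in G]-\Pr[H^\delta\in G]=\E[(1-\Lambda)\mathbf 1_{H\in G}]
\le\delta\sqrt{\bar\nu}+\delta^2\bar\nu=o(1).
\]

\emph{Suppression destroys large pasts.} Suppose $H^\delta\in G$, and let $e$ be the
first event of $\run^\delta$ of degree at least $d$. By Lemmas~\ref{lem:degree}
and~\ref{lem:transfer}, outside a set of outcomes of probability $\eta+\rho+o(1)$, the
execution $\run$ is quiet and $e$ is reproduced. All merges of $\run^\delta$ are
unmarked. So in that case $\run$ is quiet and has an event whose past contains at least
$d$ merges, none of them marked.

The marks are independent of $H$. By a union bound over the at most $W$ events of a quiet
$\run$, this last outcome has probability at most $W(1-\delta)^d=o(1)$. Therefore
$\Pr[H^\delta\in G]\le\eta+o(1)$, and the lemma follows.
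\end{proof}

\subsection{Proof of the Replacement Theorem}

\paragraph{Removing the agents of $S$.}
We first prove (a) and (b) for $\run^-$. By Lemmas~\ref{lem:degree} and~\ref{lem:past},
with probability at least $1-2\eta-o(1)$ all of the following hold: $\run$ is quiet, all
events of $\run$ have degree less than $d$, and all events of $\run^-$ of degree less
than $2d$ are small. We restrict attention to these outcomes, and exclude three further
cases.
\begin{enumerate}
\item One of the first $2W$ events of $\run^-$ has degree at least $d$. The first such
event is small. It is not reproduced, since a reproduced event has the same degree in
$\run$. By Lemma~\ref{lem:transfer}, this case has probability at most $\rho$.
\item Case 1 does not occur, and $\run^-$ has at least $2W$ events. Then the first $2W$
are small. At least $W$ of them are not reproduced, since $\run$ is quiet. By
Lemma~\ref{lem:transfer}, the expected number of small unreproduced events among the
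first $2W$, counted when $\run$ is quiet, is at most $2W\rho$. So this case has
probability at most $2\rho$.
\item Cases 1 and 2 do not occur, some event of $\run^-$ moves an agent into $\Sigma$,
and the first such event is not reproduced. That event is small and among the first $2W$,
so this case has probability at most $\rho$.
\end{enumerate}
In all remaining outcomes, (a) and (b) hold for $\run^-$.

\paragraph{Putting copies in their place.}
Let $\sigma$ be the smaller of $T$ and the time of the $2W$th event of $\run^-$. Let
$\sigma_v$ be the time at which $v$ is first touched in $\run^-$. At most $4W$ agents are
touched by time $\sigma$, so some $v\in U$ has
\[
\pi:=\Pr[\sigma_v\le\sigma]\le8W/n .
\]
Let $\lambda(t)$ be the rate of events involving $v$ in $\run^-$. Then
$\E\int_0^{\min(\sigma,\sigma_v)}\lambda(t)\,dt=\pi$.

Drive the execution from $c_v$ by the same interactions and seeds. It has the same events
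as $\run^-$ until its first event that involves $S$. Before that event and before
$\sigma_v$, each agent of $S$ is in the same state as $v$. So it has events with agents
outside $S\cup\{v\}$ at rate $\lambda(t)$, and with agents inside that set at rate at
most $2|S|/(n-1)$. The probability that an event involves $S$ by time $\sigma$ is
therefore at most
\[
\pi+|S|\left(\pi+\frac{2|S|T}{n-1}\right)
=\bigo\left(\frac W{n^{3/4}}+\frac T{\sqrt n}\right)=o(1).
\]
When $\run^-$ satisfies (a), we have $\sigma=T$. So (a) and (b) carry over to the
execution from $c_v$, at a cost of $o(1)$ in probability. \qed

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $c$ be any correct configuration with the fragile input. Apply
Theorem~\ref{th:replace} with $S$ the set of sources whose replacement changes the
answer, and $U$ the set of workers. The configuration $c_v$ has a legal input with the
opposite answer, so its execution is correct at time $T$ with probability at least $0.9$.
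For this, at least $(|U|-|S|)/3>4W$ workers must change their output, which takes more
than $2W$ events. Hence $1-2\eta(c)-o(1)\le0.1$, that is, $\eta(c)\ge0.45-o(1)$.

The configuration at time $t\ge T$ is correct with probability at least $0.9$. By the
Markov property, the work in $[t,t+T]$ exceeds $W$ with probability at least
$0.9\,(0.45-o(1))>1/3$.
\end{proof}

\section{Extensions}\label{sec:ext}

In the lower bounds below, $\ln n\le T\le n^{1/4}$ and $W$ is given by~\eqref{eq:W}.

\subsection{Extension 1: Detection and Bounded Predicates}

\begin{corollary}
Consider detection with at most $\sqrt n$ sources, or any fixed non-constant predicate
$\varphi$ on inputs in $\{0,\dots,b\}^m$, for constants $b$ and $m$. The task has a
protocol with the guarantees of Theorem~\ref{th:upper}. It also has a fragile input, to
which Theorem~\ref{th:lower} applies.
\end{corollary}
\begin{proof}
In both tasks, two inputs that differ by one source have different answers, and the
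larger one is fragile.

For detection, run \alg{} with $C=2$ and the virtual input $y=1/2$. For $\varphi$,
compare each count with each of the virtual inputs $\frac12,\frac32,\dots,b-\frac12$,
using $C=1+1/(2b)$. Each comparator output is eventually empty or holds $(1\pm o(1))A$
agents. By Lemma~\ref{lem:nor}, a NOR gate preceded by amplifiers of gain $L^3$ computes
the Boolean NOR of such signals, and its output is again such a signal. So a constant
number of further gates compute $\varphi$ and its negation. These two wires drive the
latch. There are still $\bigo(L^3)$ wires, so the analysis is unchanged.
\end{proof}

\subsection{Extension 2: Leader Election}

\begin{theorem}\label{th:leader}
\begin{enumerate}[label=(\alph*)]
\item Suppose a protocol, with any number of states, solves leader election in time $T$.
From any configuration and for every $t\ge T$, the work in $[t,t+T]$ exceeds $W$ with
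probability at least $1/3$.
\item For every constant $\beta\ge1$ there is a randomized protocol, depending on $n$,
with $\bigo(\log^{24}n)$ states and the following property. From any configuration, with
probability at least $1-n^{-\beta}$, from time $\bigo(\log^{22}n)$ until time $n^\beta$
the same agent is the only leader and every unit interval contains at most $n^{3/4}$
events.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $f(c)$ be the probability that the execution from $c$ is not correct throughout
$[0,T]$. We claim that $f(c)+2\eta(c)\ge0.9-o(1)$ for every $c$.

If $c$ does not have a unique leader, then $f(c)=1$. Otherwise apply
Theorem~\ref{th:replace}, with $S$ containing only the leader, $U$ the other agents, and
$\Sigma$ the leader states. The configuration $c_v$ has no leader, so its execution
creates one with probability at least $0.9$. Hence the execution from $c$ turns a
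non-leader into a leader with probability at least $0.9-2\eta(c)-o(1)$. This proves the
claim.

Now average over the configuration $c$ at time $t$. Since $\E f(c)\le0.1$, we get
$\E\,\eta(c)\ge0.4-o(1)$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{The protocol.} Each agent has a wire index, a leader bit, and a heat in
$\{0,\dots,R\}$, where now $R=L^{21}$. Put $R'=R-60KL$. As an initiator, a leader also
plays the role of $X_0$. The circuit compares the number $x$ of leaders with the virtual
inputs $1/2$ and $3/2$, using $C=4/3$. The two outputs that signal $x<1/2$ and $x>3/2$
are the \emph{alarm wires}.

A cold responder is ignited, and takes heat $R$, if the initiator is on an alarm wire or
both agents are leaders. In every other interaction the responder takes heat
$\max(h-1,0)$, where $h$ is the larger of the two heats. Whenever its new heat exceeds
$R'$, the responder redraws its leader bit, and becomes a leader with probability $1/n$.

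The proof of Lemma~\ref{lem:heat} applies unchanged. Lemma~\ref{lem:comparator} applies
from each change of the leader set until the next. By a union bound, w.h.p.\ its
conclusions hold whenever the leader set has size at most $\sqrt n$ and has been
unchanged for time $T_0$.

\emph{Safe times.} Call a time $t$ \emph{safe} if the same agent was the only leader
throughout $[t-T_0,t]$, and no heat exceeds $R'$ at time $t$. After a safe time, a leader
bit can change only after an ignition. But no ignition occurs while the unique leader
remains, because the alarm wires are empty. So the leader persists, and all agents become
cold within time $\bigo(R)$. From then on only the circuit does work.

It remains to show that, from any configuration, a safe time occurs within time
$\bigo(R)$ with probability at least $1/3$. Then $\bigo(L)$ attempts suffice w.h.p.

\emph{Without an ignition.} Suppose no ignition occurs for a sufficiently large multiple
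of $R$ time. Then all agents become cold, and the leader set stays fixed for longer than
$T_0$. If it has size one, we reach a safe time. If it has any other size up to
$\sqrt n$, an alarm wire holds $\Omega(A)$ agents. If it is larger, two leaders meet at
rate $\Omega(1)$. In the last two cases an ignition occurs within time $\bigo(L)$ w.h.p.

\emph{After an ignition.} Suppose an ignition occurs at time $t$, and let $t'=t+KL$.
W.h.p.\ all heats exceed $R-30KL$ at time $t'$. Consider the process in which ignitions
are disabled after $t'$. Its heats depend only on the schedule. By
Lemmas~\ref{lem:chain} and~\ref{lem:heat}(a), w.h.p.\ the schedule has three properties:
\begin{itemize}
\item no agent is cold during $[t',t'+R/40]$, so disabling ignitions changes nothing
there;
\item during $[t',t'+KL]$ all heats exceed $R'$, and every agent is a responder at least
once;
\item all heats are at most $R'$ from time $t'+\bigo(L)$ on.
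\end{itemize}
Given such a schedule, every agent redraws its bit, and the last draws of the $n$ agents
are independent. They leave exactly one leader with probability
$(1-1/n)^{n-1}\ge1/e$. Since $T_0=o(R)$, the time $t'+R/40$ is then safe.
\end{proof}

\subsection{Extension 3: One-Shot Computation}

The Replacement Theorem uses neither self-stabilization nor immutable inputs. Suppose a
few agents start in input states $X$ and $Y$, which the protocol may change freely, and
all others start in a common blank state. We ask only that some agent raise a flag when
$Y$ is the majority.

\begin{corollary}
Let $\Sigma$ be a set of states that contains none of the three initial states. Suppose a
state of $\Sigma$ appears by time $T$ with probability at least $0.9$ on the input
$(|X|,|Y|)=(0,1)$, and with probability at most $0.1$ on the input $(2,1)$. Then, on the
input $(2,1)$, the work up to time $T$ exceeds $W$ with probability at least $1/3$.
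\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:replace} to the initial configuration $c$ for $(2,1)$, with $S$ the
two $X$ agents and $U$ the blank agents. Part (b) gives $0.9\le0.1+2\eta(c)+o(1)$.
\end{proof}

\section{Conclusion and Future Work}

A population can monitor rare inputs, or keep a leader, with polylogarithmic recovery
time while only an $n^{-1/4}$ fraction of its interactions are reactions. Up to
polylogarithmic factors no protocol does better in the worst case, however many states it
has.

Several questions remain open. We do not know the right dependence on $T$ when $T$ is
polynomial in $n$, or the optimal power with more than $\sqrt n$ sources. Our protocols
use randomized rules, and the usual simulation of coins by the scheduler has linear
power, so it is open whether deterministic rules can reach $\tilde\bigo(n^{3/4})$.
Finally, it would be useful to know whether this power is compatible with leak
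robustness, or with the logarithmic convergence time of \texttt{PopComp}.

\appendix

\section{Proof of Lemma~\ref{lem:queue}}\label{app:queue}

Let $Q(t)$ be the size of a queue in which customers arrive at rate $\mu z$ and each
leaves at rate $\mu$. Start it with $Q(t_0)=Z(t_0)$. Both processes move by unit steps.
In case (a), whenever they are equal, $Z$ has the smaller upward rate and the larger
downward rate. So they can be coupled with $Z\le Q$ until the hypothesis first fails. In
case (b) the same argument gives $Z\ge Q$.

Let $K_3$ be a large constant. Except with probability $ne^{-K_3L}$, all initial
customers have left by time $t_0+K_3\tau L$. If $z=0$, the queue is empty from then on.
In general, at any later time $t$, the number of new customers present is Poisson with
mean $z(1-e^{-\mu(t-t_0)})\in[z-1,z]$. By the Poisson tail bounds, it is w.h.p.\ within
$\bigo(\sqrt{zL}+L)$ of $z$.

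Take a union bound over a grid of times up to $n^\beta$, with spacing $n^{-K_4}$ for a
large constant $K_4$. While $Q=\bigo(n)$, the queue jumps at rate $\bigo(n^2)$. So
w.h.p.\ no cell of the grid contains two jumps. Every value of $Q$ is then attained at a
grid point, and the bound holds at all times. \qed

\end{document}
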